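# Nearly Exact Equilibria of Belief Propagation on Linear-Size Representations of Gallager Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoding error of belief propagation, the gap between the true marginals and those at equilibrium, depends on the parity-check matrix chosen for the code. We show that it can be made arbitrarily small at linear cost in size, if punctured auxiliary bits are admitted. Take any binary linear code on a binary symmetric channel of known noise level, any $\varepsilon>0$ and any $g$. We construct a representation of girth greater than $g$, with bounded row and column weights and size linear in that of the given parity-check matrix, on which standard parallel belief propagation always converges. Whenever the received word is not a codeword, the equilibrium is within $\varepsilon$ of the true marginal at every transmitted bit. The constants depend on $\varepsilon$, $g$ and the noise level. No efficient decoder is assumed to exist. The construction takes exponentially many iterations, and its auxiliary messages grow without bound.

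## 1 Introduction

Gallager codes [2, 3] are decoded by belief propagation (BP) on a graph with loops, so the marginals found at equilibrium are only approximate. Tanaka, Ikeda and Amari [1] expanded this decoding error in the strength of softened parity checks. They identified its second-order term with a curvature and showed that the term is absent if no two columns overlap more than once. They also noted that the term depends on the matrix chosen for the code. This raises a nonperturbative question: how small can the decoding error of a given code be made by changing its representation?

Cycle-free representations have no error, but for asymptotically good codes of length $N$ they need local constraints of dimension $\Omega(N/\log N)$ [8], and hence nearly exponential size. Small representations with hidden bits [4] have been designed to be sparse or free of 4-cycles [5, 6], and Halford and Chugg [7] studied the search for them systematically. These works give no guarantee on the marginals. Exact quantities can be recovered from BP data by further calculation [9, 10], but this does not improve the equilibrium itself.

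In this paper we show that linear size suffices for every code, at any fixed accuracy and known noise level, for every received word with nonzero syndrome. The decoder is unchanged. The graph is arranged so that BP carries out an exhaustive computation of the marginals, reusing the same edges at every step, and then settles at an equilibrium that displays the result. The graph therefore pays for the memory of the computation and not for its running time.

There are two obstacles. Every edge carries messages both ways, so a long computation is exposed to its own echoes. We suppress them with a geometrically growing clock. Also, hard checks supply no finite constants from which to compose a marginal. We obtain these from small frustrated loops.

The idea that a symmetric network can perform general computation is due to work on Hopfield and majority networks [11, 12], and the use of a driving clock is taken from Orponen [11]. Those constructions choose weights or update orders, which a parity-check decoder cannot do.

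## 2 Gallager codes and their representations

Let $A$ be a $K\times N$ binary matrix without zero rows, and let $\mathcal C$ be its kernel. Write $|A|$ for $N$ plus the number of ones in $A$. For a Gallager code with bounded weights, $|A|=O(N)$, but we do not assume sparsity. We identify the bits $0,1$ with the signs $+1,-1$.

Given a received word $\mathbf y$ with syndrome $\mathbf z=A\mathbf y$, the posterior is

$$p(\mathbf x|\mathbf y)\propto \mathbb 1[\mathbf x\in\mathcal C]\exp\Big(\sum_i\beta_iy_ix_i\Big),\qquad \beta_i\in\{\beta,\rho\},\tag{1}$$

where $\beta,\rho>0$ are fixed and the $\beta_i$ are known. The binary symmetric channel (BSC) with error probability $\sigma=(1-\tanh\beta)/2$ has $\beta_i\equiv\beta$. The soft-check posterior of [1] is also of this form: use the matrix $[A\mid I]$, with field $\beta$ on the first $N$ bits and field $\rho z_r$ on the others.

The true marginal $\eta_i=\mathbb E[x_i|\mathbf y]$ satisfies

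$$y_i\eta_i=\frac{\sum_{\mathbf e:A\mathbf e=\mathbf z}(-1)^{e_i}W(\mathbf e)}{\sum_{\mathbf e:A\mathbf e=\mathbf z}W(\mathbf e)},\qquad W(\mathbf e)=\exp\Big(-2\sum_j\beta_je_j\Big),\tag{2}$$

with $\mathbf e\in\{0,1\}^N$. The right-hand side depends only on $\mathbf z$.

A *representation* of $\mathcal C$ is a parity-check matrix $\tilde A$ on the $N$ visible bits and some hidden bits, such that deleting the hidden bits maps $\ker\tilde A$ bijectively onto $\mathcal C$. All its checks are hard. Hidden bits are not transmitted, so the posterior (1) is the same in every representation. The *size* of $\tilde A$ is its number of ones.

## 3 Decoding

Put $h_v=\beta_vy_v$ for a visible bit and $h_v=0$ for a hidden one. BP starts from $\xi^0=0$. At iteration $t\ge1$, the edge $e$ between bit $v$ and check $r$ carries the messages

$$\theta_e^t=h_v+\sum_{e'\ni v,\ e'\ne e}\xi_{e'}^{t-1},\qquad \tanh\xi_e^t=\prod_{e'\ni r,\ e'\ne e}\tanh\theta_{e'}^t.\tag{3}$$

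The bit *sends* $\theta^t_e$ and *receives* $\xi^t_e$. Its belief is $\Theta_v^t=h_v+\sum_{e\ni v}\xi_e^t$. Our checks have at least two edges, so all messages are finite at finite times.

We say that BP *converges to an equilibrium* if every message has a limit in $[-\infty,\infty]$ and no bit receives both $+\infty$ and $-\infty$ in the limit. The limits then solve (3) by continuity. We write $\eta_i^*=\lim_t\tanh\Theta_i^t$. The decoding error is $\eta_i-\eta_i^*$.

Let $a\boxplus b=\operatorname{artanh}(\tanh a\tanh b)$ and $\varphi(a)=a\boxplus a=\frac12\log\cosh2a$. We use three facts.

1. The sign of a $\boxplus$-product is the product of the signs. Its magnitude is at most that of any nonempty subproduct.
2. If $a>0$ and $|b_1|,\dots,|b_l|\ge a+4$ with $l\le6$, then $|a\boxplus b_1\boxplus\dots\boxplus b_l|\ge0.99a$.
3. For $a\ge0$ and $\gamma\ge1$, we have $\gamma\varphi(a)\le\varphi(\gamma a)\le\gamma^2\varphi(a)$.

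For the second, use $e^{-2(a\boxplus b)}=(e^{-2a}+e^{-2b})/(1+e^{-2a-2b})$ with $a,b>0$. It shows that $b=|b_1\boxplus\dots\boxplus b_l|$ has $w=e^{-2(b-a)}\le6e^{-8}$, and that $a\boxplus b\ge a(1-2w)$. The third holds because $\varphi(a)$ is convex and $\varphi(\sqrt a)$ is concave.

It is convenient to allow parallel edges. We write $(x^3,v)$ for a check with three edges to $x$ and one to $v$. By symmetry, parallel edges carry equal messages, as do copies of one check. A check with two edges is a *link*. It forwards messages unchanged, and it is a *loop* if both edges meet the same bit.

**Lemma 1.** Let $g\ge2$. Replace every edge by a path through $g-1$ new links and $g-1$ new hidden bits. The result represents the same code, has no parallel edges, and has girth greater than $g$. At iteration $t$, its old bits receive the messages $\xi^{\lfloor t/(2g-1)\rfloor}$ of the original graph. Convergence to an equilibrium is preserved.

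*Proof.* Each path has $2g-1$ edges, copies one bit, and adds a delay of $g-1$ iterations in each direction. The messages received by the old bits are therefore zero for $t<2g-1$, and those at time $t+2g-1$ arise from those at time $t$ by (3). The new bits receive delayed copies of $\theta_e$ and $\xi_e$, which at an equilibrium cannot be opposite infinities. ∎

## 4 Sequential computation by the decoder

### Register networks

A *register* $v$ takes values $v(j)\in\{+1,-1,0\}$ at steps $j=0,1,\dots$, where $0$ means undefined. It has a list of at most seven monomials, counted with multiplicity, each a product of at most two distinct registers. The value $v(j+1)$ is the sign of their sum at step $j$. There are three kinds.

- A *latch* starts at $\pm1$ and has the list $v+2vF$, where the *toggle* $F$ is a work register. It changes sign exactly when $F=-1$.
- A *linear register* starts at $0$ and has one nonconstant monomial. The linear registers depend on one another acyclically.
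- A *work register* starts at $0$ and has the list $1+2P$. It reads either one linear register or at most two work registers. Here $P$ is empty or is given by the table.

| operation | copy | XOR | AND | $v$ AND NOT $v'$ | OR |
|---|---|---|---|---|---|
| $P$ | $v$ | $vv'$ | $1+v+v'$ | $1+v+vv'$ | $v+v'+vv'$ |

All work registers equal $+1$ at step 1. From then on they act as Boolean gates, with $-1$ as true, and an undefined linear input is read as false. A register that has become nonzero stays nonzero. We require each register to be read by at most four registers, so that it occurs in at most 16 monomials.

### The graph

Fix integers $\lambda$ and $m$. Each register becomes a hidden bit. Each monomial in the list of $v$ becomes $m$ checks, called *gates*. A gate has

- one edge to $v$;
- three *wires* from each factor of the monomial, where a wire is a link to a new hidden bit followed by an edge from that bit to the gate;
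- two *clock edges*.

Each clock edge ends at its own leaf of a complete binary tree of hidden bits joined by links. Let $d$ be the least depth that provides enough leaves. The root is linked to a hidden *master* bit with $\lambda$ loops.

The registers and the master also have *external* edges, supplied in Section 5. Put $t_0=d+3$ and $j(t)=1+\lfloor(t-t_0)/2\rfloor$. We assume the following, with constants $s_0,\alpha,B>0$ independent of the network.

- **(E1)** The master has one external edge, on which it receives $s(t)$, with $s(1)=s_0$ and $|s(t)|\le1$.
- **(E2)** The magnitudes of the external messages received by a register in one iteration sum to at most $B$.
- **(E3)** In each iteration $t\le t_0+1$, every latch $v$ receives exactly one nonzero external message, of sign $v(0)$ and magnitude at least $\alpha$. Other registers receive none.
- **(E4)** For $t>t_0+1$, a register with $v(j(t))=0$ receives no nonzero external message.

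Take $\lambda=\max(1000,\lceil2/s_0\rceil)$. Let $u(t)$ be the message sent by the master toward the tree, with $u(t)=0$ for $t\le1$. Set $c(t)=u(t-d-1)$ and $\kappa(t)=\varphi(c(t))$.

**Lemma 2.** Under (E1), gates send only zeros before $t_0$. For $t\ge t_0$, every gate receives values in $[0.99c(t),1.01c(t)]$ on its clock edges. Moreover,

$$\kappa(t_0)=\varphi(s_0),\qquad \lambda\le\kappa(t+1)/\kappa(t)\le9\lambda^2.\tag{4}$$

*Proof.* Let $\mu(t)$ be the message received by the master on each loop edge, and $\bar u(t)$ the one received from the tree. Then $u(2)=\mu(2)=s_0$, and

$$u(t+1)=2\lambda\mu(t)+s(t),\qquad \mu(t+1)=u(t+1)-\mu(t)+\bar u(t).\tag{5}$$

The tree only adds and delays. A leaf sends $c(t)$ plus an echo: for each leaf at distance $2l$, the message that this leaf received from its gate at iteration $t-2l-1$. Similarly, $\bar u(t)$ is the sum of what the leaves received from their gates at $t-d-1$.

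Along with the clock bound, we prove by induction that $0.9\le\mu(t)/u(t)\le1.1$ and $\lambda\le u(t+1)/u(t)\le3\lambda$ for $t\ge2$.

By fact 1, what a gate returns on one clock edge is bounded by what it receives on the other, and hence by $2c(t)$. This holds whatever its other edges carry. There are $2^{l-1}$ leaves at distance $2l$, so the echo is at most

$$\sum_{l\ge1}2^l\lambda^{-2l-1}c(t)\le0.01c(t).$$

Likewise $|\bar u(t)|\le2^{d+1}u(t-2d-2)\le u(t)$. Since $|s(t)|\le\lambda u(t)/2$, Eq. (5) gives $u(t+1)/u(t)\in[1.3\lambda,2.7\lambda]$ and

$$|\mu(t+1)-u(t+1)|\le2.1u(t)\le0.1u(t+1).$$

This closes the induction. Fact 3 gives (4). ∎

The $\boxplus$-product of the two clock inputs of a gate thus lies in $[0.98\kappa(t),1.03\kappa(t)]$. In particular, the gate sends at most $1.03\kappa(t)$ along each of its other edges.

**Lemma 3.** Assume (E1)–(E4), and let $m$ be large in terms of $s_0,\alpha,B$ only. Let $t\ge t_0$.

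- If $v(j(t))=0$, then $v$ receives only zeros at iteration $t$.
- Otherwise, all messages sent by $v$ at iteration $t+1$ have sign $v(j(t))$ and magnitude at least $1.03\kappa(t+2)+4$. For $t\ge t_0+2$, their magnitude is at least $m\kappa(t)/2$.

*Proof.* We use induction on $t$. A wire delivers to its gate at iteration $t$ what the register sent at $t-1$. It delivers to the register at $t$ what the gate sent at $t-1$. The gates at iteration $t$ therefore see the values of step $j(t)-1$.

*Undefined registers.* If $v(j(t))=0$, then $v$ is linear and its monomial has an undefined factor, so its own gates send it zero. It has been undefined at all earlier steps. A gate that reads $v$ therefore has three zero wires and sends zero on every edge. External messages vanish by (E3) and (E4).

*The first step.* Let $t\in\{t_0,t_0+1\}$. Wires from latches carry the correct sign with magnitude at least $\alpha$, and the other wires carry zero. Each register with $v(1)\ne0$ has exactly one nonzero monomial. Its $m$ gates send the sign $v(1)$, with magnitude at least

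$$b_0=\operatorname{artanh}\big(\tanh^2(0.99s_0)\tanh^6\alpha\big).$$

At iteration $t_0$, a gate can send a nonzero message into a wire only if its output register and all its factors are latches. It then belongs to the monomial $v$ of a latch $v$, and the message has sign $v(0)$. Hence all nonzero messages received by a register agree in sign. Every message it sends has magnitude at least $(m-1)b_0$. By (4), this exceeds $1.03\kappa(t_0+3)+4$ for large $m$.

*Later steps.* Let $t\ge t_0+2$. By the induction hypothesis and fact 2, each gate of a nonzero monomial sends its sign with magnitude in $[0.97\kappa(t),1.03\kappa(t)]$. The monomials sum to a nonzero integer. So the gates of $v$ together contribute at least $(1-7\cdot0.03)m\kappa(t)$ in the direction $v(j(t))$.

At most $48m$ wires return messages to $v$, with total magnitude at most $48m\cdot1.03\kappa(t-1)\le0.1m\kappa(t)$. For large $m$, the external messages contribute at most $0.1m\kappa(t)$, and omitting one gate message costs at most $0.05m\kappa(t)$. At least $m\kappa(t)/2$ remains. By (4), this exceeds $1.03\kappa(t+2)+4$ for large $m$. ∎

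Both lemmas are causal. Their conclusions about messages received up to iteration $t$ use (E1)–(E4) only up to iteration $t$.

## 5 Finite messages at equilibrium

We now join the visible bits to the network. Given $\varepsilon\in(0,1)$, put

$$M=\max(\beta,\rho)+\operatorname{artanh}(1-\varepsilon/4)+1,\qquad \delta=\frac3{4n},\qquad J=\lceil M/\delta^4\rceil,$$

where $n$ is a large integer. In this section, implied constants depend only on $M$. A large even integer $k$ is chosen after $n$.

For each $i$, the network will contain latches $X_i,U_{i1},\dots,U_{iJ}$ that start at $y_i$, and a linear register $Q_i$. It will also contain one latch $Q$ that starts at $+1$. Attach the *taps*

$$(x_i^{k+1},X_i),\qquad(x_i^{k+1},U_{ij}),\qquad(x_1^k,Q),\qquad(x_1^k,\text{master}).$$

For each pair $i,j$, add a hidden bit $D=D_{ij}$, called a *cell*, with the following checks.

| check | copies | message received by $D$ on each edge |
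|---|---|---|
| $(D^2)$ | 1 | $\omega$ |
| $(D^3)$ | 1 | $p$ |
| $(D^4,Q_i)$ | $n$ | $\nu$ |
| $(x_i,U_{ij},D^4)$ | 1 | $\ell$ |
| $(x_i^k,D,Q_i^2)$ | 1 | $\iota$ |

The taps and the checks in the last row are called *weak*. The bit $x_i$, its cells and these checks form *site* $i$. Write $b=y_i\Theta_{x_i}$.

Suppose that $x_i$ sends messages of magnitude at most $41M$. Then the messages leaving a weak check decay exponentially in $k$, and so do their derivatives with respect to the messages sent by $x_i$ and $D$. Choose $k$ so that all these are at most

$$\frac{\delta^{10}}{(2J+3)(k+1)}.$$

The denominator bounds the number of weak edges at $x_i$. We also take $\delta^{10}\le\min(\beta,\rho)/4$, and put $\alpha=\operatorname{artanh}\tanh^{k+1}(\min(\beta,\rho)/2)$.

**Lemma 4.** Let $n$ be large. Suppose that $Q_i$ sends zeros before some iteration $t_1$, and messages with $\tanh\theta\le-1+\delta$ from $t_1$ on.

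(a) All messages from site $i$ to registers and to the master have magnitude at most 1. Before $t_1$, only the taps send nonzero ones. These have magnitude at least $\alpha$, with sign $y_i$ for $X_i$ and $U_{ij}$, and sign $+1$ for $Q$ and the master. Up to any iteration, this uses the hypothesis only up to that iteration.

(b) Suppose that from some iteration $t_2\ge t_1$ on, each $U_{ij}$ sends messages with $|\tanh\theta-y_i\varsigma_j|\le\delta$, for fixed signs $\varsigma_j$. Then, after a further number of iterations independent of the network,

$$b=\beta_i+\delta^4\sum_{j=1}^J\varsigma_j+O(\delta).\tag{6}$$

(c) If, moreover, the messages sent to the site by the registers and the master converge in $[-\infty,\infty]$, then all messages leaving the checks of the site converge to finite limits.

*Proof.* Before $t_1$ the cells receive only zeros, and $|b-\beta_i|\le\delta^{10}$. This gives the statement about the taps.

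Fix a cell, and let $G$ be its belief. Let $o$ be $y_i$ times the message from $(x_i,U_{ij},D^4)$ to $x_i$. With a prime denoting the next iteration, Eq. (3) reads

$$\begin{aligned}\tanh p'&=\tanh^2(G-p),&\tanh\nu'&=q\tanh^3(G-\nu),\\ \tanh\ell'&=f\tanh(b-o)\tanh^3(G-\ell),\qquad&\tanh o'&=f\tanh^4(G-\ell).\end{aligned}\tag{7}$$

Here $q\in[-1,-1+\delta]$ comes from $Q_i$, and $f\in[-1,1]$ comes from $U_{ij}$. Also $\iota\ge0$, since $k$ is even.

Put $R=3p+4n\nu+4\ell+\iota$. Then $G=2\omega+R$ and $\omega'=\omega+R$, so

$$G(t+1)=G(t)+R(t)+R(t+1).\tag{8}$$

*Bounds.* We show by induction that

$$0\le G\le2\delta,\qquad|p|,|\nu|,|\ell|\le10\delta G,\qquad|o|\le20\delta^4,\qquad|b|\le40M,$$

together with the stated bound on weak messages. Assume this up to time $t$. Then (7) gives $|o(t+1)|\le20\delta^4$. The weak messages again obey their bound, so $|b(t+1)|\le M+20J\delta^4+1\le40M$. Since $4n=3/\delta$, Eq. (7) also gives

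$$R(t+1)=\iota(t+1)+3G(t)^2\big(1-G(t)/\delta+O(\delta)\big),\qquad0\le\iota\le\delta^{10}.\tag{9}$$

By (8) and (9), consecutive values of $G$ differ by $O(\delta^2)$. Hence there is a constant $C_0$ with two properties:

- if $G(t)<\delta(1-C_0\delta)$, then $G(t+1)\ge G(t)+\delta G(t)^2$;
- if $G(t)>\delta(1+C_0\delta)$, then $G(t+1)<G(t)$.

It follows that $G(t)/2\le G(t+1)\le\delta(1+O(\delta))$. The new $p,\nu,\ell$ have magnitude at most $2G(t)^2\le8\delta G(t+1)$. This closes the induction, and (a) follows from fact 1.

*The value.* At iteration $t_1$, the message $\iota$ exceeds a positive constant independent of the network. By the two properties above, $G=\delta(1+O(\delta))$ after boundedly many iterations, and this persists. Under the hypothesis of (b) we then have $o=\delta^4(\varsigma_j+O(\delta))$. Summing over the cells gives (6).

*Convergence.* For a bounded sequence, let $\operatorname{osc}=\limsup-\liminf$. Let $\Gamma$ be the largest value of $\operatorname{osc}G$ over the cells of the site, and let $\Omega=\operatorname{osc}b$. The factors $q$, $f$ and those of the taps converge, so they contribute no oscillation.

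Apply the mean value inequality to (7) and to the weak checks, on the box where $G=\delta(1+O(\delta))$, $p=O(\delta^2)$ and $\nu,\ell=O(\delta^3)$. After absorbing each message's dependence on itself, we obtain

$$\operatorname{osc}p=O(\delta\Gamma),\qquad\operatorname{osc}\nu=O(\delta^2\Gamma),\qquad\operatorname{osc}\ell=O(\delta^2\Gamma+\delta^3\Omega),\qquad\operatorname{osc}o=O(\delta^3\Gamma+\delta^6\Omega).$$

The weak messages received by $x_i$, or by a cell, have total oscillation $O(\delta^{10}(\Gamma+\Omega))$. Since $J=O(\delta^{-4})$, summing at $x_i$ gives $\Omega=O(\Gamma/\delta)$. Therefore $\operatorname{osc}\ell=O(\delta^2\Gamma)$.

Put $E(t)=R(t+1)+3\delta G(t)$. By (7), the expression $3p'+4n\nu'+3\delta G$ has derivative

$$6\delta-9\delta+3\delta+O(\delta^2)=O(\delta^2)$$

with respect to $G$, and derivatives $O(\delta)$ with respect to $p$ and $\nu$. Hence $\operatorname{osc}E=O(\delta^2\Gamma)$.

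Equation (8) becomes

$$G(t+1)=(1-3\delta)G(t)-3\delta G(t-1)+E(t)+E(t-1).$$

For small $\delta$, both characteristic roots lie in $(0,1)$. The impulse response is thus nonnegative, with sum $1/(6\delta)$. Consequently $\operatorname{osc}G\le\operatorname{osc}E/(3\delta)$, so $\Gamma=O(\delta\Gamma)$, which forces $\Gamma=0$.

All the oscillations above now vanish. Then $\omega=(G-R)/2$ converges too, and so do the messages to the registers and the master. ∎

## 6 Main result

A *sequential estimator* of size $S\ge|A|$ is a Boolean circuit with at most $S$ gates (AND, XOR and the constant 1) and at most $S$ state bits, initially zero. In each cycle it reads $\mathbf z$ and its state, and computes the next state and a halting bit. For every nonzero syndrome it must halt within $T$ cycles. It then outputs a vector $\mathbf e$ with $A\mathbf e=\mathbf z$, and numbers $\pi_1(\mathbf z),\dots,\pi_N(\mathbf z)$ from a fixed finite set $\Pi\subset[-1,1]$.

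**Theorem 5.** Let $\varepsilon\in(0,1)$ and $g\ge2$, and let a sequential estimator be given. There is a representation of $\mathcal C$ with row and column weights at most $C$, girth greater than $g$ and size at most $CgS$, on which BP converges to an equilibrium for every $\mathbf y$.

- If $\mathbf z\ne\mathbf0$, then $|\tanh\Theta_i^t-y_i\pi_i(\mathbf z)|\le\varepsilon$ for all $i$ and all $t\ge CgST$.
- If $\mathbf z=\mathbf0$, then $\eta_i^*$ has the sign of $y_i$.

The constant $C$ depends only on $\varepsilon,\beta,\rho$ and $\Pi$.

*Proof.* Choose the constants of Section 5. Clip $\pi_i$ to $[-1+\varepsilon/4,1-\varepsilon/4]$. Then choose signs $\varsigma_{ij}$, depending only on $\pi_i$ and $\beta_i$, so that $\beta_i+\delta^4\sum_j\varsigma_{ij}$ is within $\delta^4$ of the artanh of the clipped value. For large $n$, Eq. (6) implies $|\tanh b-\pi_i|\le\varepsilon$.

*The network.* It has four parts, with trees of copies inserted to bound the fan-out.

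1. Linear registers compute the parities of the latches $X_i$ along the rows of $A$. A work register $Z_r$ copies the $r$th parity. A tree of OR gates computes $\mathrm{ON}=\bigvee_rZ_r$.

2. Each state bit is a work register updated by XOR with its own toggle. The estimator's circuit, with the constant 1 replaced by ON, determines what is to be flipped in the present cycle.
   - In an ordinary cycle, it flips the state bits that change.
   - In the first cycle it also flips $Q$, using one extra state bit to do so only once.
   - In the halting cycle it flips the $X_i$ with $e_i=1$, the $U_{ij}$ with $\varsigma_{ij}=-1$, and all state bits that are true.

   Each toggle is the AND of this instruction with a signal TICK. The signal is distributed through a complete binary tree, so all flips are simultaneous.

3. Choose $L=O(S)$ so that parts 1 and 2 settle within $L/2$ steps after the start or after a tick. This is possible because they are acyclic between ticks, apart from the self-dependence of latches and state bits. Add a ring of work registers:
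$$V_1\leftarrow\mathrm{ON}\wedge\neg V_L,\qquad V_{l+1}\leftarrow V_l\quad(1\le l\le L),\qquad\mathrm{TICK}\leftarrow V_L\wedge\neg V_{L+1}.$$

4. A work register with the sole monomial 1 feeds a chain of $4L$ linear copies. A linear register multiplies the end of this chain by $Q$. A tree of linear copies distributes the product to the $Q_i$.

There are $O(S)$ registers. Build the graph of Sections 4 and 5, with $s_0=\operatorname{artanh}\tanh^k\beta_1$ and $B=J(n+2)$. Take $m$ as in Lemma 3 and also so large that $\tanh(m\varphi(s_0)/2)\ge1-\delta$. The graph has $O(S)$ edges and bounded degrees.

*It represents $\mathcal C$.* Use binary arithmetic in this paragraph. In any solution of the checks, the taps force $X_i=U_{ij}=x_i$ and force $Q$ and the master to be zero. Hence the clock tree is zero. The constant monomials force all work registers to be zero, and the checks $(D^3)$ force the cells to be zero. The linear registers and wire bits are then determined. The gates of the $Z_r$ impose $A\mathbf x=\mathbf0$. Conversely, for $\mathbf x\in\mathcal C$ these values satisfy every check.

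*Zero syndrome.* Multiply all messages by the signs of the extension of $\mathbf y$ to $\ker\tilde A$. All fields become nonnegative. By induction on (3), all messages are then nonnegative and nondecreasing. They converge to an equilibrium with $y_i\eta_i^*>0$.

*Nonzero syndrome: the registers.* The register ON becomes true within $L/2$ steps and stays true until the $X_i$ change. The first tick comes $L+1$ steps after ON rises, and further ticks come every $2L$ steps. Each tick executes one cycle of the estimator.

The latch $Q$ is flipped before step $4L$. Thus every $Q_i$ is undefined at first and equals $-1$ as soon as it is defined.

After the halting tick, the $X_i$ form the codeword $\mathbf y+\mathbf e$. So ON settles to false while $V_L$ is still true, and no further tick occurs. The state is zero, and all our Boolean operations map false inputs to false. Hence the network comes to rest within $O(LT)$ steps, with all work registers at $+1$ and $U_{ij}=y_i\varsigma_{ij}$. At rest, every monomial agrees with the value of its register.

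*Nonzero syndrome: the messages.* We apply Lemmas 3 and 4 in a joint induction on $t$.

Suppose that (E1)–(E4) hold up to iteration $t$. By Lemma 3, the messages sent by each $Q_i$ up to iteration $t+1$ satisfy the hypothesis of Lemma 4, with $t_1>t_0+1$. Lemma 4(a) then gives (E1)–(E4) at iteration $t+1$. For (E4), note that the only registers other than latches with external edges are the $Q_i$, and they receive nothing external before $t_1$.

Thus BP follows the network for all time. Lemma 4(b) gives the asserted estimate after $O(ST)$ iterations.

Once the network is at rest, the messages sent by the registers tend to infinity with the registers' signs. The messages sent by the master and the clock inputs tend to $+\infty$. Every gate is satisfied by these signs, so its outgoing messages also tend to infinity with consistent signs. Messages going down the clock tree tend to $+\infty$, and those going up tend to $+\infty$ or vanish identically. The messages leaving the checks of the sites have finite limits by Lemma 4(c). No bit receives opposite infinities, so the limit is an equilibrium.

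Finally, apply Lemma 1. ∎

The size in Theorem 5 does not involve $T$. We may therefore use an exhaustive estimator.

**Theorem 6.** For every $A$, every $\varepsilon\in(0,1)$ and every $g\ge2$, the code $\mathcal C$ has a representation with row and column weights at most $C$, girth greater than $g$ and size at most $Cg|A|$, where $C=C(\varepsilon,\beta,\rho)$. On it, BP converges to an equilibrium for every received word, and

$$\max_i|\eta_i-\eta_i^*|\le\varepsilon\qquad\text{whenever }\mathbf z\ne\mathbf0.\tag{10}$$

This accuracy is attained after $g\,2^N|A|^{O(1)}$ iterations.

*Proof.* For each $i$ in turn, run a counter through all $\mathbf e\in\{0,1\}^N$. A fixed circuit with $O(|A|)$ gates tests whether $A\mathbf e=\mathbf z$. Retain the first solution. Accumulate the numerator and denominator of (2) in fixed-point arithmetic with $C_1N$ binary places, storing $e^{-2\beta}$ and $e^{-2\rho}$ to that precision.

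The denominator is at least $e^{-2N\max(\beta,\rho)}$. Each of the at most $2^N$ terms has error $O(N2^{-C_1N})$. For large $C_1$, the quotient is therefore correct within $\varepsilon/4$. Round it to a grid $\Pi$ of spacing at most $\varepsilon/4$ and store it in $O(1)$ bits.

This is a Turing machine computation on $O(N)$ tape cells, taking $2^NN^{O(1)}$ steps. One step is a circuit of size $O(N)$, in addition to the syndrome test. Hence $S=O(|A|)$. Apply Theorem 5 with accuracy $\varepsilon/2$. ∎

On the BSC, $\Pr(\mathbf z=\mathbf0)\le(1-\sigma)^{\operatorname{rank}A}$, as one sees by fixing the noise outside a maximal independent set of columns. The mean absolute decoding error of every bit is thus at most $\varepsilon+2(1-\sigma)^{\operatorname{rank}A}$.

**Corollary 7.** With bounds of the same form on weights, girth and size, every code on the BSC has

(a) a representation on which the signs of the equilibrium marginals form a maximum-likelihood codeword, for every received word;

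(b) a representation on which BP converges and $|\eta_i-\eta_i^*|\ge1-\varepsilon$ for all $i$, whenever $\mathbf z\neq\mathbf 0$.

*Proof.* For (a), let the counter retain a solution $\mathbf e$ of least weight, put $\pi_i=(-1)^{e_i}$, and apply Theorem 5 with $\varepsilon=1/2$. For (b), let $\pi_i=\pm1$ have the sign opposite to the estimate in the proof of Theorem 6, with ties broken arbitrarily, and use accuracy $\varepsilon/2$. ∎

## 7 Discussion

The principal error term of [1] is not invariant under a change of parity-check matrix. Theorem 6 and Corollary 7(b) show how far this dependence extends when the checks are hard and hidden bits are allowed. All our representations are sparse and, for $g\ge4$, have no two columns with overlap greater than 1. Yet their error can be made either arbitrarily small or nearly 1 at every bit. Size, sparsity and girth therefore cannot by themselves determine the error at the equilibrium that BP reaches. In particular, the lower bounds for exact cycle-free representations [8] have no counterpart for fixed accuracy on graphs with loops.

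The equilibrium is of a particular kind. The latch $Q$ is $+1$ in every extended codeword, but BP holds it at $-1$ with certainty. The resulting frustration fixes the finite beliefs of the cells. When the syndrome is zero, no message can take the sign opposite to the extended received word, and this mechanism is unavailable. For that reason (10) is not claimed there.

The construction is not a practical decoder. Its constants are very large, and its iteration count is exponential. A polynomial count for all codes is not to be expected, since maximum-likelihood decoding is NP-hard [13]. The proof uses the parallel schedule, the standard initialization, a known noise level and unclipped messages, and it says nothing about other equilibria of the same graph. Whether comparable accuracy can be reached with polynomially many redundant checks and no hidden bits remains open.
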